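# Average Linkage in Graph Metrics: A Factor-Two Threshold for Small Treewidth under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Average linkage is a standard method for hierarchical clustering. Moseley, Vassilvitskii and Wang approximate it within about $5\gamma+4$ using $\gamma$-approximate nearest neighbor (ANN) queries. This leaves a factor of 9 even when nearest neighbors are exact.

We ask how much of this loss is necessary for shortest-path metrics. On graphs of polylogarithmic treewidth, we show under the Orthogonal Vectors Hypothesis that every ratio below 2 needs essentially quadratic time, and we reach $2+\epsilon$ in almost linear time. On arbitrary graphs with $m$ edges we reach $3+\epsilon$ in time $m^{2-\Omega(\epsilon)}$ and $32+\epsilon$ in near-linear time. The algorithms are randomized and assume undirected graphs with polynomially bounded integer lengths. Unconditionally, an algorithm that sees a general metric only through distance and exact nearest neighbor queries needs $\Omega(n^{3/2})$ of them to reach ratio $7/3$.

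## 1 Introduction

Average linkage builds a hierarchy from singletons by repeatedly merging the two clusters with the smallest mean pairwise distance. Computing all distances is too slow for large inputs, so one settles for an *$\alpha$-approximate* run, in which every merge is within a factor $\alpha$ of the best merge then available.

Moseley, Vassilvitskii and Wang [16] reduce this task to nearest neighbor search. With a near-linear number of distance computations and $\gamma$-ANN operations, they obtain ratio $(1+\epsilon)\gamma$ for single linkage and $(5\gamma+4)(1+O(\epsilon))$ for average linkage. Their motivating example is a road network, where the lack of a good ANN structure leads them to a proxy metric.

This raises two questions. When exact nearest neighbors are cheap, can the factor 9 be brought down to $1+\epsilon$, as for single linkage? And when a graph comes with no ANN structure, is a proxy needed at all?

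**Related Work** Abboud, Cohen-Addad and Houdrougé [1] gave a subquadratic approximation of average linkage in $\ell_1$, which [16] generalizes. The closest lower bound is due to Abboud, Cohen-Addad and Klein [2], who reduce Orthogonal Vectors to *exact* average linkage on planar graphs. A lower bound for approximate runs must also control every merge order that the slack permits.

The algorithms and hardness results of [7, 11] concern a different problem, in which edges carry similarities and non-edges have similarity zero. For shortest paths, the oracles of Thorup and Zwick [18] take about $mn^{1/k}$ time to build for stretch $2k-1$. Combining them with [16] therefore gives no constant ratio in near-linear time. We credit other techniques where we use them.

**Our Contributions** Graphs are undirected with polynomially bounded integer lengths, and algorithms may be randomized.

- In the query model of [16], every ratio below an explicit constant $\alpha_\gamma$ needs $\Omega(n^{3/2})$ queries. Here $\alpha_1>7/3$ and $\alpha_\gamma=\gamma+2-O(1/\gamma)$ (Theorem 3).
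- Under the Orthogonal Vectors Hypothesis, no ratio below 2 is possible in truly subquadratic time on sparse graphs of polylogarithmic treewidth (Theorem 6). These graphs support exact dynamic nearest neighbor search in polylogarithmic time.
- The constant 2 cannot be raised on these graphs. Ratio $2+\epsilon$ takes time $n^{1+o(1)}$ whenever the treewidth is $2^{o(\sqrt{\log n})}$ (Theorem 9).
- On every graph, ratio $3+\epsilon$ takes time $m^{2-\Omega(\epsilon)}$ and ratio $32+\epsilon$ takes time $\tilde O(m)$ (Theorems 11 and 12). No proxy or ANN structure is assumed.

Only the second item rests on an unproved hypothesis. For arbitrary sparse graphs we do not determine the subquadratic threshold: under the hypothesis it lies between 2 and 3.

## 2 Preliminaries

**Average linkage.** Except in Section 3, the points are the $n$ vertices of a connected undirected graph $G=(V,E)$ with $m$ edges. Lengths are positive integers bounded by $n^{O(1)}$, and $d$ is the shortest-path distance. For nonempty sets $A,B$, let $\mathrm{avg}(A,B)$ be the mean of $d$ over $A\times B$. We call this the *cost* of merging $A$ and $B$.

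The function avg satisfies the triangle inequality. For disjoint $A,B$, the value $\mathrm{avg}(A\cup B,X)$ is a convex combination of $\mathrm{avg}(A,X)$ and $\mathrm{avg}(B,X)$. Hence the smallest available cost never decreases, whichever merges are made.

**Phases.** In the algorithms, $\epsilon\le 1/100$ is fixed and is rescaled at the end. The $O$ and $\tilde O$ notation may hide dependence on it. As in [1, 16], two of our algorithms run through thresholds $\delta=1,(1+\epsilon),(1+\epsilon)^2,\dots$. Two clusters are *close* if their cost is at most $\delta$, and the phase for $\delta$ must end with no close pair. There are $O(\log n)$ phases. If all merges of each phase cost at most $\alpha\delta$, the run is $(1+\epsilon)\alpha$-approximate.

**Estimating averages.** We use a result of Chechik, Cohen and Kaplan [9, Theorem 1.2 and Section 4.5].

**Lemma 1.** *Given $A\subseteq V$ and the distances from $O(\log n)$ random points of $A$ to all of $A$, one can draw $O(\epsilon^{-2}\log n)$ points $a\in A$ with weights $\omega_a\ge0$ such that, with high probability, $\sum_a\omega_a d(a,v)=(1\pm\epsilon)\,\mathrm{avg}(A,v)$ for all $v\in V$.*

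Applying the guarantee twice, samples of $A$ and $B$ determine $\mathrm{avg}(A,B)$ within $(1\pm\epsilon)^2$.

**Orthogonal Vectors.** The OV problem asks whether two sets $X,Y$ of $N$ vectors in $\{0,1\}^{c\log N}$ contain $x\in X$ and $y\in Y$ with $x\cdot y=0$. The Orthogonal Vectors Hypothesis (OVH) says that for every $\eta>0$ there is a $c$ for which no randomized $O(N^{2-\eta})$-time algorithm exists. Several other fine-grained hypotheses were recently refuted [5, 12]. We know of no refutation of OVH. We assume it directly, without appeal to any hypothesis about satisfiability, and state Theorem 6 as a reduction.

## 3 Warm-up: A Lower Bound for Algorithms that Only Use ANN Queries

In this section the algorithm accesses a general metric through two kinds of query. A distance query returns $d(p,q)$. An ANN query $(q,P)$, for any nonempty set $P$, returns some $p\in P$ with $d(q,p)\le\gamma\, d(q,P)$. The oracle may choose any valid answer. Two such queries find a point within $\gamma r$ whenever one within $r$ exists, so the model covers $(r,\gamma)$-near neighbor search in its usual sense, with free updates.

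Let $\alpha_\gamma$ be the solution $\alpha>\sqrt2$ of
$$\alpha=\gamma+\frac{2\gamma\alpha}{\alpha^2-2}.$$
The right side is decreasing, so the solution is unique. Substitution gives $\gamma+1<\alpha_\gamma<\gamma+2$ and $\alpha_1>7/3$. Also $\alpha_\gamma>\gamma+2\gamma/\alpha_\gamma>\gamma+2-4/(\gamma+2)$.

**Construction** It suffices to treat $\gamma+1\le\alpha<\alpha_\gamma$. Choose $t_2$ with $(\alpha-\gamma)/2<t_2<\min\{1,\gamma\alpha/(\alpha^2-2)\}$. Then $\alpha t_2<\gamma+2t_2/\alpha$. We can therefore choose $t_1>0$ and an integer $K$ such that, with $\theta=1-1/K$,
$$\alpha t_1<t_2,\qquad \alpha t_2<\gamma+2\theta t_1,\qquad \alpha<\gamma+2\theta t_2. \tag{1}$$

Let $\Gamma$ be the incidence graph of a projective plane. It has $N$ vertices, $\Omega(N^{3/2})$ edges, and at most one path of at most two edges between any two vertices. Replace each vertex by a *block* of $K$ *groups* of $K$ points. Join points of one group at length $t_1$, and other points of one block at length $t_2$.

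For each edge of $\Gamma$, independently add a *link* of length $\gamma$ between uniformly random points of its two blocks. For one uniformly random edge $e^*$, also add all $K^4$ links at length 1, and call its two blocks *planted*. Let $d$ be the shortest-path distance, truncated at $\Lambda=\gamma+2t_2$.

A shortest path never revisits a block, so it crosses $e^*$ at most once. Three links then cost at least $2\gamma+1>\Lambda$. Every distance below $\Lambda$ is thus realized along the unique short path of $\Gamma$.

**Lemma 2.** *In an $\alpha$-approximate run, the first merge that joins two blocks joins the planted blocks.*

*Proof.* For any other pair of blocks $X,Y$, there are $x\in X$ and $y\in Y$ with
$$d(p,q)\ge d(p,x)+\gamma+d(y,q)\qquad(p\in X,\ q\in Y).$$
Indeed, the right side is at most $\Lambda$, and if a short path exists we take the outer endpoints of its links. If one of its two edges is $e^*$, any point serves on that side, since $1>t_2$.

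Suppose the merge joins such a pair. The first merge that leaves a group costs at least $t_2>\alpha t_1$, so all groups are whole by then. Our merge therefore joins unions of groups and costs at least $\gamma+2\theta t_1>\alpha t_2$. So all blocks are whole, and it costs at least $\gamma+2\theta t_2>\alpha$. But the planted blocks can be merged at cost 1. □

**Theorem 3.** *Fix $\gamma\ge1$ and $\alpha<\alpha_\gamma$. An algorithm that outputs an $\alpha$-approximate run with probability $2/3$, for every $n$-point metric and every valid oracle, makes $\Omega(n^{3/2})$ queries for infinitely many $n$.*

*Proof.* We describe a process that answers queries without looking at $e^*$. It keeps the set $R$ of edges whose random link it has revealed.

For a distance query, reveal the short path and answer as if nothing were planted. This is correct when $e^*\notin R$.

For a query $(q,P)$, let $d^R$ be the truncated metric in which each revealed edge has its link and each other edge has all $K^4$ links at length $\gamma$. Take $p\in P$ minimizing $d^R(q,p)$. If this value is $\Lambda$, return $p$. Otherwise take a shortest path and reveal the at most two edges of $\Gamma$ that it uses. Return $p$ if the path's links are the actual ones, and otherwise repeat.

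The returned point has $d(q,p)\le d^R(q,P)$, with $R$ as in the last attempt. If $e^*\notin R$ then $d^R\le\gamma d$, so the answer is valid. Each attempt succeeds with probability at least $K^{-8}$, so $T$ queries reveal at most $2K^8T$ edges in expectation.

The real oracle follows this process until $e^*$ is revealed and answers exactly from then on. The algorithm's interaction with the process is independent of $e^*$. By Lemma 2, success requires that this interaction reveal $e^*$ or name it in its output. This has probability at most $(2K^8T+1)/|E(\Gamma)|$, and $n=K^2N$. □

## 4 Hardness Below Factor Two

We now give the algorithm the whole graph. The reduction turns each vector into a block of diameter 1. An orthogonal pair of blocks will be at distance 2, and non-orthogonal pairs at average distance almost 4. A ratio below 2 then forces a run to complete the blocks and to merge an orthogonal pair.

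**Construction of Tests** We follow the distributed PCP approach [3], using Rubinstein's protocol for set disjointness [17, Theorem 3.1]. For a universe of size $u$ and any $2\le T\le u$, Merlin sends Alice $O(u\log T/T)$ bits, Alice and Bob toss $O(\log u)$ public coins, and Bob sends Alice $O(T\log T)$ bits. For disjoint sets, some message of Merlin makes Alice always accept. Otherwise every message makes her accept with probability at most $1/2$. The protocol runs in polynomial time.

Fix $\epsilon,\eta\in(0,1)$ and an OV instance of dimension $c\log N$. Choose a constant $T$ so that Merlin has at most $N^{\eta/2}$ messages, and fix one message. Call $(x,y)$ *certified* if Alice always accepts. Let $\xi=1/\lceil40/\epsilon\rceil$ and $K=\lceil\log_2N\rceil$.

A *test* fixes the coins for $\lceil3\log_2K\rceil$ runs of the protocol, and is passed if Alice accepts in all of them. Bob's messages in a test form one symbol from an alphabet $\Sigma$ of size $K^{O(1)}$. Draw $K^2$ independent tests, indexed by $(s,t)\in[K]^2$.

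Give each of the $2N$ vectors $z$ a uniformly random *name* $\nu(z)\in[K^2]^K$. Names keep vectors of the same side apart, in the spirit of the bichromatic-to-monochromatic reduction of [14].

Let $q=\lceil\xi K\rceil$. A non-orthogonal pair passes at least $q$ tests with probability at most $\binom{K^2}{q}K^{-3q}\le K^{-q}$. Two names agree in at least $q$ positions with probability at most $\binom Kq K^{-2q}\le K^{-q}$. As $K^{-q}=N^{-\omega(1)}$, we may assume that neither event occurs for any pair.

**Construction of the Graph**

- Each vector $z$ has a *block* of *ports* $z_1,\dots,z_K$, forming a clique with lengths 1.
- There is a *hub* for each $(s,t,i,j,\sigma)\in[K]^2\times[K^2]^2\times\Sigma$.
- For $x\in X$, port $x_s$ has a unit edge to $(s,t,\nu_s(x),j,\sigma)$ for all $t,j$ and all $\sigma$ that Alice, holding $x$, accepts in test $(s,t)$.
- For $y\in Y$, port $y_t$ has a unit edge to $(s,t,i,\nu_t(y),\sigma)$ for all $s,i$, where $\sigma$ is what Bob, holding $y$, sends in test $(s,t)$.
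- An *apex* is joined to all ports and hubs at length 2.
- Let $L$ count the hubs and the apex. Each port gets $L/\xi-1$ pendant leaves at length $\xi$. A port and its leaves form a *bundle*.

The graph has $n=N(\log N)^{O(1)}$ vertices, $O(n)$ edges and diameter at most 5. Deleting the hubs and apex leaves $K$-cliques with pendant leaves, so the treewidth is at most $L+K=(\log n)^{O(1)}$. Scaling by $1/\xi$ makes all lengths integers. We analyze the unscaled graph.

**Lemma 4.** *Ports of different blocks are at distance at least 2. For a certified pair of blocks, all these distances equal 2. For two blocks that are not an orthogonal pair in $X\times Y$, their mean is at least $4-4\xi$.*

*Proof.* No edge joins two blocks. Ports $x_s$ and $y_t$ share a hub exactly when $(x,y)$ passes test $(s,t)$. This gives the first two claims.

For the third, call a port *exposed* if it shares a hub with a port of the other block. Two ports from the same side can share a hub only if they have the same index and the names agree there. So in all cases each block has at most $\xi K$ exposed ports.

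A path of length less than 4 between ports of the two blocks avoids the apex, visits exactly one hub, and uses at most one clique edge. One of its ends is therefore exposed. The mean distance is at least $4(1-2\xi)+2\cdot2\xi$. □

**Lemma 5.** *If a certified pair exists, then in every $(2-\epsilon)$-approximate run the first merge that joins ports of different blocks joins an orthogonal pair.*

*Proof.* The first merge that does not stay inside one bundle costs at least 1, while two parts of a bundle cost at most $2\xi$. So all bundles are completed first.

Afterwards, hubs and apex form at most a $\xi$ fraction of any cluster that contains a port. For two such clusters, the cost differs from the mean distance between their ports by at most $2\xi+2\xi\cdot5=12\xi$.

The merge in question thus costs at least $2-12\xi>(2-\epsilon)(1+12\xi)$. Two parts of one block would cost at most $1+12\xi$, so all blocks are whole at that time. The certified pair then costs at most $2+12\xi$, so the merge costs at most
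$$(2-\epsilon)(2+12\xi)<4-16\xi.$$
By Lemma 4, its blocks are an orthogonal pair. □

**Theorem 6.** *For all $\epsilon,\eta\in(0,1)$ and $c\ge1$ there is a $C$ with the following property. Suppose a $(2-\epsilon)$-approximate run can be computed with probability $2/3$ in time $O(n^{2-\eta})$ on graphs with $O(n)$ edges, integer lengths $O(1/\epsilon)$ and treewidth at most $(\log n)^C$. Then OV in dimension $c\log N$ has a randomized $O(N^{2-\eta/3})$-time algorithm.*

*Hence, under OVH, for all $\epsilon,\eta$ there is a $C$ for which no such clustering algorithm exists.*

*Proof.* For each message of Merlin, build and cluster the graph, and check directly whether the first two blocks to be joined are an orthogonal pair. Every orthogonal pair is certified for some message, so Lemma 5 applies. There are no false positives, and the total time is $N^{\eta/2}\cdot\tilde O(N^{2-\eta})$. □

## 5 Reaching Factor Two for Small Treewidth

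**Algorithmic Structure** Theorem 6 suggests that we cannot search for close pairs among all clusters. We show instead that a cluster with a close partner satisfies one of a few *certificates* attached to a small separator. Two clusters with the same certificate can be merged at cost about $2\delta$. Once all such merges are made, few candidates remain at each separator, and we compare them directly.

**Construction of Frames** Let $G$ have treewidth at most $w$. A decomposition of width $O(w^2)$ can be found in time $O(w^7n\log n)$ [13]. Squaring $w$ does not affect our bound, so assume that a decomposition of width $w$ is given.

Repeatedly removing balanced separators gives a tree with $h=O(\log n)$ levels. Each node $x$ has a set $V_x$, with $V$ at the root, and a separator $X_x\subseteq V_x$ of size at most $w+1$. Its children correspond to the components of $G[V_x]-X_x$.

Store the distances in $G[V_x]$ from each $u\in X_x$. A shortest path lies inside $V_x$ for the highest $x$ whose separator it meets. So these labels give any exact distance in time $O(w\log n)$. Keeping one heap per separator vertex also gives exact dynamic nearest neighbor search in time $O(w\log^2n)$.

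Put $\beta=\epsilon^2/4$. For a set $A$, the nodes $x$ with $|A\cap V_x|\ge\beta|A|$ form a rooted subtree $T_A$ with at most $1/\beta$ leaves. A *frame* of $A$ is a subtree of $T_A$ containing the root. There are at most $h^{1/\beta}$ frames. For a frame $T$, the set $H(T)=\bigcup_{x\in T}X_x$ has size at most $L=(w+1)h/\beta$.

Consider the common frame $T=T_A\cap T_B$. Each component of $G-H(T)$ is some $V_y$ with $y\notin T$, so it holds less than a $\beta$ fraction of $A$ or of $B$. Summing over components, for independent uniform $a\in A$ and $b\in B$,
$$\Pr[a,b\text{ lie in one component of }G-H(T)]\le2\beta. \tag{2}$$

**Construction of Certificates** Let $D=(1+8\epsilon)\delta$ and $k=\lceil8\epsilon^{-4}\ln(4L)\rceil$. A *certificate* on $T$ consists of vertices $\tau_1,\dots,\tau_k\in H(T)$ and a multiple $r$ of $\epsilon D$ in $[0,2D]$. It defines
$$g(u)=r+\frac1k\sum_{i=1}^k d(\tau_i,u).$$
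There are $2^{O(\log^2L)}$ certificates on each frame. A set $B$ *satisfies* the certificate if

1. $\mathrm{avg}(B,u)\le g(u)$ for every $u\in H(T)$, and
2. $\mathbb E_{b\in B}\min_{u\in H(T)}\big(g(u)+d(u,b)\big)\le(2+29\epsilon)D$.

**Lemma 7.** *If $B$ and $B'$ satisfy the same certificate, then $\mathrm{avg}(B,B')\le(2+29\epsilon)D$.*

*Proof.* Condition 1 for $B$ gives $\mathrm{avg}(B,b')\le g(u)+d(u,b')$ for every $u\in H(T)$. Minimize over $u$, average over $b'\in B'$, and use condition 2 for $B'$. □

**Lemma 8.** *If $\mathrm{avg}(A,B)\le D$, then each of $A$ and $B$ satisfies some certificate on $T_A\cap T_B$.*

*Proof.* By symmetry we treat $B$. Write $H=H(T_A\cap T_B)$. By Markov's inequality and (2), some $a\in A$ has $\mathrm{avg}(a,B)\le(1+\epsilon)D$ and shares a component of $G-H$ with at most an $\epsilon$ fraction of $B$. Indeed, the two failure probabilities sum to at most $1/(1+\epsilon)+\epsilon/2<1$.

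Call $b\in B$ *good* if it shares no component with $a$ and $d(a,b)\le2D/\epsilon$. At most a $2\epsilon$ fraction of $B$ is not good. For good $b$, let $u_b\in H$ lie on a shortest path from $a$ to $b$. By Markov's inequality some good $b$ has $d(a,b)\le3D$, so some $c\in H$ has $d(a,c)\le3D$. Put $u_b=c$ for every $b$ that is not good. This detour adds at most $6D$, so
$$\mathbb E_b\big[d(b,u_b)+d(u_b,a)\big]\le(1+13\epsilon)D. \tag{3}$$

We now sparsify by sampling, as in Althöfer's lemma [6]. Every $u_b$ is within $2D/\epsilon$ of $a$. So for fixed $u$, the values $d(u_b,u)$ lie in an interval of length $4D/\epsilon$. Draw $\tau_1,\dots,\tau_k$ independently from the distribution of $u_b$. By Hoeffding's inequality, $\frac1k\sum_i d(\tau_i,u)$ differs from $\mathbb E_b\, d(u_b,u)$ by more than $\epsilon D$ with probability at most $2e^{-k\epsilon^4/8}\le1/(2L)$. Fix a draw that is accurate for all $u\in H$.

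Let $r_0=\mathbb E_b\,d(b,u_b)$, and let $r$ be the multiple of $\epsilon D$ in $[r_0+\epsilon D,\,r_0+2\epsilon D)$. Then $r\le2D$, and for $u\in H$,
$$\mathrm{avg}(B,u)\le r_0+\mathbb E_b\,d(u_b,u)\le g(u)\le r_0+\mathbb E_b\,d(u_b,u)+3\epsilon D.$$
This proves condition 1. With (3), it also gives $g(u)\le(1+16\epsilon)D+d(a,u)$. Taking $u=u_b$ and using (3) again proves condition 2. □

**Formal Algorithm** We update summaries lazily, following [1, 16]. Each cluster $C$ has a *snapshot* $\hat C\subseteq C$, reset to $C$ at the start of a phase. A union keeps the larger of its two snapshots if its size is at most $1+\epsilon$ times that snapshot's size. Otherwise it becomes its own snapshot.

For each new snapshot we draw the sample of Lemma 1. For each of its frames, we also *choose* one certificate that it satisfies, if any, by exhaustive search.

All clusters begin the phase unregistered, and no certificate has an owner. While an unregistered cluster $C$ exists, we do the following.

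1. If a certificate chosen by $\hat C$ has an owner $C'$, merge $C$ and $C'$.
2. Otherwise, for each frame on which $\hat C$ chose a certificate, estimate $\mathrm{avg}(\hat C,\hat C')$ for all owners $C'$ of certificates on that frame. If some estimate is at most $(1+\epsilon)^2D$, merge $C$ with one such $C'$.
3. Otherwise *register* $C$, making it the owner of its chosen certificates.

If a union keeps the snapshot of $C'$, it inherits the registration of $C'$. If not, that registration is cancelled and the union is unregistered.

**Theorem 9.** *For fixed $\epsilon>0$, on graphs of treewidth at most $w$ with polynomially bounded integer lengths, a $(2+\epsilon)$-approximate run can be computed with high probability in time $n\cdot2^{O(\log^2(w\log n))}$. This is $n^{1+o(1)}$ for $w=2^{o(\sqrt{\log n})}$.*

*Proof.* Assume inductively that the earlier merges of the phase cost at most $4\delta$. When a cluster $A$ absorbs $B$, the value $\mathrm{avg}(A,X)$ changes by at most $(|B|/|A|)\,\mathrm{avg}(A,B)$ for every set $X$. A cluster $C$ arises from $\hat C$ by absorbing at most $\epsilon|\hat C|$ points. Hence
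$$|\mathrm{avg}(C,C')-\mathrm{avg}(\hat C,\hat C')|\le8\epsilon\delta.$$
By Lemmas 1 and 7, the next merge costs at most $(2+29\epsilon)D+8\epsilon\delta\le(2+56\epsilon)\delta$. This also maintains the induction.

At the end of the phase all clusters are registered. If two were close, their snapshots would have average distance at most $D$. By Lemma 8, both would own certificates on their common frame. The snapshot registered later would then have caused a merge in step 2, a contradiction.

Each iteration either merges or reduces the number of unregistered clusters, which never grows. So a phase has at most $2n$ iterations. A certificate has at most one owner, so an iteration takes time $2^{O(\log^2L)}$. Preparing a snapshot $\hat C$ takes time $|\hat C|\,2^{O(\log^2L)}$. Successive new snapshots containing a given point grow by a factor $1+\epsilon$, so all snapshots of a phase have total size $O(n\log n)$. Finally, $L=O(w\log n)$. □

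## 6 Arbitrary Graphs

### 6.1 Ratio $3+\epsilon$

Let $j=\lceil2/\epsilon\rceil$ and $k=\max\{2,\lceil m^{1/(j+6)}\rceil\}$. We use a distance oracle in the style of Agarwal [4], and include its short proof.

**Lemma 10.** *After $\tilde O(m^2/k)$ preprocessing, one can evaluate in time $O(k^j)$ a fixed symmetric function $\tilde d$ that, with high probability, satisfies $d\le\tilde d\le(1+\epsilon)d$.*

*Proof.* Split vertices with zero-length edges so that all degrees are at most 3. Let $N(u)$ be the $k$ vertices nearest to $u$, including $u$, and let $r(u)$ be their largest distance from $u$. Sample $\tilde O(m/k)$ landmarks so that each $N(u)$ contains one, $\lambda(u)$. Run Dijkstra's algorithm from every landmark.

A *hop* from $u$ follows a shortest path to a vertex of $N(u)$ and then at most one more edge. To estimate $d(s,t)$, try all sequences of at most $j$ hops from $s$. Complete a sequence that ends at $u\ne t$ by passing through $\lambda(u)$. Return the shortest walk found in either direction.

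Along a shortest path, hop each time to the first later vertex outside $N(u)$, or to $t$ if there is none. If $j$ hops do not reach $t$, each advanced at least $r(u)$. Some visited $u$ then has $r(u)\le d(s,t)/j$, and the detour through $\lambda(u)$ adds at most $2d(s,t)/j$. □

**Small Clusters** A cluster is *small* if it has fewer than $k$ points, and *large* otherwise. We use merges of cost above $(1+\epsilon)\delta$ only in batches that produce a large cluster. Since $\mathrm{avg}(A\cup B,A\cup B)$ is a convex combination of $\mathrm{avg}(A,A)$, $\mathrm{avg}(B,B)$ and $\mathrm{avg}(A,B)$, every small cluster outside a batch has $\mathrm{avg}(A,A)\le(1+\epsilon)\delta$.

For $a$ in a small cluster $A$, let $\sigma(a)$ be the mean of $\tilde d(a,\cdot)$ over $A$. Put $R=\frac32(1+\epsilon)^2\delta$. We say that $A$ *reaches* $v$ if $\sigma(a)+d(a,v)\le R$ for some $a\in A$. The *territory* of $A$ consists of $A$ and the vertices it reaches. Two small clusters are *candidates* if their territories intersect or are joined by an edge.

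Every close pair of small clusters is a candidate. By averaging, some $a\in A$ and $b\in B$ have $\sigma(a)+d(a,b)+\sigma(b)\le2R$. So each vertex on a shortest path from $a$ to $b$ is reached by $A$ or by $B$. The path starts in one territory and ends in the other.

A phase begins with $k$ rounds of the following steps.

1. Compute $\sigma$ for all small clusters.
2. Sample each small cluster with probability $1/k$, and mark the vertices reached by the sample using one Dijkstra run. Do this $\Theta(\log n)$ times. If some $v$ is marked in at least $3/4$ of the trials, find all small clusters reaching $v$ by a Dijkstra run from $v$, merge them, and repeat this step.
3. List all candidates, and *accept* those whose mean $\tilde d$-distance is at most $(1+\epsilon)\delta$. Merge along a maximal matching of accepted pairs.

A vertex reached by fewer than $k$ clusters is marked with probability at most $1-1/e$. One reached by at least $2k$ is marked with probability at least $1-1/e^2$. So, with high probability, every batch in step 2 contains at least $k$ clusters, and the step ends with each vertex in at most $2k$ territories. The clusters of a batch and their unions all have $\mathrm{avg}(\cdot,v)\le R$, so these merges cost at most $2R$.

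By maximality, a pair accepted in round $t>1$ includes a cluster formed in step 3 of round $t-1$. By induction that cluster has at least $t$ points. Round $k$ therefore accepts nothing, and no two small clusters remain close.

**Large Clusters** Next take in turn each large cluster $C$ that has not been absorbed. Using Lemma 1, estimate $\mathrm{avg}(C,B)$ within $1\pm0.1$ for all other clusters $B$, in total time $\tilde O(m)$. Absorb every $B$ with estimate at most $1.35\delta$. These all have $\mathrm{avg}(C,B)\le1.5\delta$, so by the triangle inequality and convexity each merge costs at most $3\delta$.

If the result $C'$ has more than $1.2|C|$ points, repeat with $C'$. Otherwise every remaining $B$ has
$$\mathrm{avg}(C',B)\ge\frac{\mathrm{avg}(C,B)}{1.2}>\frac{1.35\,\delta}{1.1\cdot1.2}>\delta.$$
Later merges among other clusters preserve this inequality.

**Theorem 11.** *For fixed $\epsilon\in(0,1)$, on every graph with polynomially bounded integer lengths, a $(3+\epsilon)$-approximate run can be computed with high probability in time $O(m^{2-\Omega(\epsilon)})$.*

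*Proof.* We have shown that a phase ends with no close pair and that its merges cost at most $3(1+\epsilon)^2\delta$.

Step 2 makes at most $n/k$ batches per phase, and each attempt takes time $\tilde O(m)$. In step 3, all territories are explored in time $\tilde O(km)$. There are $O(mk^2)$ candidates, each needing at most $k^2$ oracle queries. Steps 1 and 3 thus take time $\tilde O(mk^{j+5})$ over all rounds.

Each repetition for a large cluster multiplies the cluster size of at least $k$ points by 1.2, so there are $\tilde O(n/k)$ of them. The total time is $\tilde O(m^2/k+mk^{j+5})=\tilde O(m^{2-1/(j+6)})$. □

### 6.2 A Constant Ratio in Near-Linear Time

**Algorithmic Structure** This algorithm never estimates the cost of a merge. It uses phases $\rho=1,4,16,\dots$. Phase $\rho$ starts with *old* clusters of diameter at most $\rho$ and pairwise costs at least $(1-7\epsilon)\rho/8$. It groups them into *new* clusters that satisfy the same conditions for $4\rho$.

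A vertex *touches* an old cluster if it is at distance less than $\rho$ from one of its points. Each new cluster will consist of old clusters touched by one vertex, so its diameter is at most $4\rho$.

Let $U$ be the set of points not yet grouped. Put $\kappa(v,x)=\max\{0,\rho-d(v,x)\}$ and define the *gain* $g(v)=\sum_{x\in U}\kappa(v,x)$. This is the ball value of Mettu and Plaxton [15]. We pick vertices of nearly maximum gain in batches, using the sampling scheme of Berger, Rompel and Shor [8].

Cohen's algorithm [10] takes time $\tilde O(m)$ to build, for every $v$, a step function with $\tilde O(1)$ steps. With high probability it approximates $|\{x\in U:d(v,x)\le r\}|$ within $1\pm\epsilon/2$ for all $r$. Integrating over $r\in[0,\rho]$ estimates all gains to the same accuracy.

**Formal Algorithm** Start with $M=n\rho$. We maintain $g(v)\le M$ for all $v\in U$. Set $Q=U$. For each power of two $\Delta$, from $2^{\lceil\log_2n\rceil}$ down to 1, perform $\Theta(\epsilon^{-1}\log n)$ rounds:

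1. Remove from $Q$ the vertices that have left $U$ or have estimated gain below $(1-1.5\epsilon)M$.
2. Sample each vertex of $Q$ with probability $\epsilon/(2\Delta)$. A sampled vertex *succeeds* if the ungrouped old clusters touched by no other sampled vertex contribute at least $(1-3\epsilon)M$ to its gain.
3. Assign every ungrouped old cluster touched by a successful vertex to one such vertex. The old clusters assigned to each vertex are merged into a new cluster and leave $U$.

Then multiply $M$ by $1-\epsilon$, reset $Q=U$, and continue until $U$ is empty.

**Theorem 12.** *For fixed $\epsilon>0$, on every graph with polynomially bounded integer lengths, a $(32+\epsilon)$-approximate run can be computed with high probability in time $\tilde O(m)$.*

*Proof.* We first bound the time. The *degree* of an ungrouped old cluster is the number of vertices of $Q$ touching it. Suppose all degrees are at most $\Delta$. A sampled vertex has gain at least $(1-2\epsilon)M$, and in expectation shares at most $\epsilon M/2$ of it with other sampled vertices. It therefore succeeds with probability at least $1/2$.

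Consider an old cluster of degree above $\Delta/2$. With probability at least
$$\frac\Delta2\cdot\frac{\epsilon}{2\Delta}\cdot\Big(\frac12-\frac\epsilon2\Big)\ge\frac{\epsilon}{10},$$
exactly one vertex touching it is sampled, and that vertex succeeds. So with high probability the rounds for $\Delta$ leave all degrees at most $\Delta/2$.

After $\Delta=1$ no vertex of $Q$ remains in $U$, since each touches its own cluster. Gains never increase, so all gains in $U$ are now at most $(1-\epsilon)M$. Every $v\in U$ has gain at least $\rho$, so $O(\log n)$ values of $M$ suffice. Step 2 needs only the two nearest sampled vertices of every vertex, and step 3 needs the nearest successful one. Dijkstra's algorithm finds these in time $\tilde O(m)$, and there are polylogarithmically many rounds in all.

It remains to separate the new clusters. Extend $\kappa$ to sets by averaging. Let $A$ be created no later than $B$, by the vertex $v$ at value $M$. Then
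$$|A|\,\kappa(v,A)\ge(1-3\epsilon)M,\qquad |A|\,\kappa(b,A)\le M\quad(b\in B).$$
Hence $\kappa(v,A)\ge(1-3\epsilon)\kappa(A,B)$.

If $B$ is created in a later round, then $v$ touches none of it and $\kappa(v,B)=0$. If $B$ is created in the same round, then $|B|\,\kappa(v,B)\le3\epsilon M$ and $|B|\rho\ge(1-3\epsilon)M$. In both cases $\kappa(v,B)\le4\epsilon\rho$.

The function $\rho-\kappa=\min\{d,\rho\}$ is a metric, so $\kappa(v,A)+\kappa(A,B)\le\rho+\kappa(v,B)$. It follows that
$$\mathrm{avg}(A,B)\ge\rho-\kappa(A,B)\ge\rho-\frac{1+4\epsilon}{2-3\epsilon}\,\rho\ge(1-7\epsilon)\frac\rho2,$$
as the next phase requires. Each merge costs at most $4\rho$, while the smallest available cost is at least $(1-7\epsilon)\rho/8$. The ratio is at most $32/(1-7\epsilon)$. □

## 7 Conclusion

Fast exact nearest neighbor search does not by itself make average linkage easy to approximate. On graphs of polylogarithmic treewidth, the ratio 9 of [16] can be lowered to $2+\epsilon$, and under OVH no truly subquadratic algorithm goes below 2. Nor is such search needed for a constant ratio on graphs with polynomially bounded lengths.

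Two gaps remain. For arbitrary sparse graphs, the subquadratic threshold lies between 2 and 3 under OVH. For near-linear time, we have no reason to believe that 32 is optimal.
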